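# Sharp limits on the size of BDeu parent sets for a binary variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BDeu score penalises parents which fail to determine their child in the data, and several pruning bounds rest on this penalty. How far it can restrict the number of parents is determined for a binary child, a fixed equivalent sample size and $N$ datapoints. If both child values occur with every observed parent instantiation, the largest parent set not outscored by one of its subsets has $(0.955\ldots+o(1))\sqrt N$ members in the worst case. The corresponding constant is found for every fixed noise level. If the parents merely fail to determine the child, the worst case is $N/2+\frac14\log_2N+O(1)$. Both orders of magnitude occur in globally optimal networks.

## 1 Local scores, pure cells and mixed cells

Let $Y$ be a binary variable in a complete discrete dataset with at most $N\ge2$ datapoints. Let $U$ be the set of other variables, each with two or more possible values. For $W\subseteq U$, write $q(W)$ for the number of joint instantiations of $W$. An instantiation which occurs in the data is a *cell* of $W$, and $q^{(+)}(W)$ is the number of cells. Cell $j$ holds $n_j$ datapoints, $n_{j0}$ with $Y=0$ and $n_{j1}$ with $Y=1$.

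With equivalent sample size $\alpha>0$, the BDeu local score [7] of $W$ as parent set for $Y$ is $-C(W)$, where the *cost* $C(W)$ is

$$C(W)=\sum_j\log\frac{B(c,c)}{B(n_{j0}+c,\,n_{j1}+c)},\qquad c=\frac{\alpha}{2q(W)}. \tag{1}$$

Here $B$ is the beta function and logarithms are to base 2. Implied constants may depend on $\alpha$ and on the noise level $\epsilon$ introduced in Section 2.

A cell is *pure* if one of its two counts is zero, and *mixed* otherwise. Let $t(W)$ and $d(W)$ be the numbers of pure and mixed cells. Thus $d$ is the quantity $s^{(+)}-q^{(+)}$ of Cussens [4], and $d(W)=0$ exactly when $W$ determines $Y$ in the data. Each pure cell of $W$ contains a pure cell of $U$, so $t(W)\le t(U)$.

Put $\beta(a,b)=-\log B(a,b)$ and

$$C_0(W)=t(W)+d(W)\log\frac{4q(W)}{\alpha}+\sum_{j\text{ mixed}}\beta(n_{j0},n_{j1}).$$

**Lemma 1** *With $u_j=\max\{1,\min(n_{j0},n_{j1})\}$,*

$$0\le C(W)-C_0(W)\le\frac{\alpha\log e}{q(W)}\sum_j\sum_{i=u_j}^{n_j-1}\frac1i\le\frac{\alpha N\log e}{q(W)}.$$

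*Proof.* For a cell with counts $(a,b)$, the ratio $B(a+c,b+c)/B(c,c)$ is $\rho/2$ if the cell is pure and $\frac c2B(a,b)\rho$ if it is mixed, where

$$\rho=\frac{\prod_{i=1}^{a-1}(1+c/i)\prod_{i=1}^{b-1}(1+c/i)}{\prod_{i=1}^{a+b-1}(1+2c/i)}.$$

The $l$th largest factor of the numerator is at most $1+2c/l$, so $\rho\le1$. Using $(1+c/i)^2\ge1+2c/i$ for $i<u_j$ gives $1/\rho\le\prod_{i=u_j}^{n_j-1}(1+2c/i)$. Take logarithms and sum. □

Let $F(a,b)=(a+b)\log(a+b)-a\log a-b\log b$, which is at most $a+b$. For $a,b\ge\min\{1,\alpha/2\}$, Stirling's formula gives

$$\beta(a,b)=F(a,b)+\tfrac12\log\frac{ab}{a+b}+O(1). \tag{2}$$

Write $H(W)=\sum_jF(n_{j0},n_{j1})$. This is the empirical conditional entropy of $Y$ multiplied by the number of datapoints. From (1), (2) and Lemma 1 we have

$$C(\emptyset)\le N+\tfrac12\log N+O(1), \tag{3}$$

$$C(W)=H(W)+d(W)\log q(W)+O\big(q^{(+)}(W)\log N\big). \tag{4}$$

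## 2 What bounds on local scores can achieve

A parent set which is outscored by one of its subsets occurs in no optimal network [10]. Call every other parent set a *candidate*. Upper bounds on local scores are used to discard non-candidates without scoring them. However tight a bound is, pruning by comparison with subsets must leave every candidate in place.

For the MDL/BIC score, candidates have at most about $\log N$ members [2, 6]. Bouckaert [2] showed that the Cooper–Herskovits score behaves differently, using a dataset in which it selects $N/2$ parents that determine the child. For BDeu there is no limit at all in the deterministic case. As Suzuki [9] observed, redundant parents can then raise the score. With two identical datapoints, for example, every set is a candidate.

Any limit for BDeu must therefore come from the mixed cells. The bound of de Campos and Ji [5] charges only a constant for each cell. Cussens [4] obtained a bound in which each mixed cell costs about $\frac12\log q(W)$, and asked how much pruning results. Correia, Cussens and de Campos [3], whose bounds are the strongest published ones known to us, charge the full $\log q(W)$. This coefficient also appears in the small-$\alpha$ analysis of Steck and Jaakkola [8]. Together with (3) it gives $|W|\le N+O(\log N)$ for a candidate with $d(W)\ge1$.

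Pure cells need care here. Inequality (14) of [4] uses $d(L)\le d(W)$ for $L\subset W$, and both statements can fail. Take four datapoints with child values $0,0,1,1$, a variable $X$ equal to the child, and many binary variables which are constant in the data. Let $L$ consist of constant variables and let $W=L\cup\{X\}$. As $L$ grows the proposed bound tends to $-\infty$, whereas the score of $W$ tends to $-2$. When there are no pure cells, $d=q^{(+)}$ is indeed monotone, so that case is the natural one to settle first.

For $0\le\epsilon<\frac12$, call the data *$\epsilon$-noisy* if $\min(n_{j0},n_{j1})>\epsilon n_j$ in every cell of $U$. The same then holds for every $W\subseteq U$. In particular, 0-noisy means that no cell is pure. Let $K_\epsilon(N)$ be the largest size of a candidate over all $\epsilon$-noisy datasets with at most $N$ datapoints. Write $D(\cdot\|\cdot)$ for the relative entropy, in bits, between two Bernoulli distributions, and define

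$$\nu_\epsilon=\max_{\epsilon<\theta\le1/2}\frac{2D(1-\epsilon\|\theta)-D(\epsilon\|\theta)}{D(1-\epsilon\|\theta)^2}. \tag{5}$$

**Theorem 1** *For a binary child and fixed $\alpha>0$ and $\epsilon\in[0,\frac12)$,*

$$K_\epsilon(N)=\sqrt{N/\nu_\epsilon}+O(N^{1/3}).$$

Numerically $\nu_0=1.096\ldots$ and $\nu_0^{-1/2}=0.955\ldots$. The constant does not depend on $\alpha$.

Now allow pure cells. Let $K(N,t)$ be the largest size of a candidate $W$ with $d(W)\ge1$, over all datasets with at most $N$ datapoints and $t(U)\le t$.

**Theorem 2** *For a binary child and fixed $\alpha>0$:*

*(a) $K(N,t)=\sqrt{N/\nu_0}+O(t+N^{1/3})$;*

*(b) if $t\ge\sqrt N$ then $K(N,t)=\min\{t,\ N/2+\frac14\log N\}+O(1+N/t)$.*

So $K(N,t)=\Theta(\min\{N,t+\sqrt N\})$ throughout. Once $t$ is well above $\sqrt N$, each zero count permits about one more parent, until the ceiling $N/2+\frac14\log N$ is reached. In both theorems the upper bounds allow parents of any arity, and the examples use binary variables only.

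A candidate need not appear in an optimal network. The last result shows that taking account of the whole network cannot improve either order of magnitude.

**Theorem 3** *Fix $\alpha>0$ and $\epsilon\in[0,\frac12)$. For all large $k$ there are datasets on binary variables $X_1,\ldots,X_k,Y$ with*

*(a) $O(k^2)$ datapoints, the data being $\epsilon$-noisy for $Y$;*

*(b) $O(k)$ datapoints, no variable being determined by the others.*

*In each case every BDeu-optimal network has a variable with $k$ parents, and in some optimal network that variable is $Y$.*

Section 3 proves the upper bounds, Section 4 gives the matching examples, and Section 5 proves Theorem 3.

## 3 Exploiting irredundancy

Throughout this section $W$ is a candidate with $d(W)\ge1$. Put $k=|W|$ and $Q=q^{(+)}(W)$, and regard cells as vectors indexed by $W$.

**Lemma 2** *If $k\ge\log(\alpha N)+2$, then for each $v\in W$ there are two cells of $W$ which differ only in $v$.*

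*Proof.* Otherwise $V=W\setminus\{v\}$ has the same table of counts as $W$, so $C_0(V)\le C_0(W)-1$. As $q(V)\ge2\alpha N$, Lemma 1 gives $C(V)\le C_0(V)+\frac12\log e<C(W)$, a contradiction. □

Smaller values of $k$ satisfy all the claimed upper bounds, so assume that the lemma applies. As in the standard proof of Bondy's theorem [1], choose one such pair of cells for each $v$ and join them by an edge labelled $v$. No cycle can arise, since a variable labelling one of its edges would change value exactly once around it. We therefore have a forest with $Q$ vertices and $k$ edges. Dropping a variable merges the ends of its edge, so

$$q^{(+)}(W\setminus R)\le Q-|R|\qquad(R\subseteq W). \tag{6}$$

In particular $t(W)+d(W)=Q\ge k+1$. Since $\beta\ge0$ on mixed cells and $C_0(W)\le C(W)\le C(\emptyset)$,

$$k+1+d(W)(k+1-\log\alpha)\le C(\emptyset). \tag{7}$$

Using $d(W)\ge1$ and (3) gives $k\le N/2+\frac14\log N+O(1)$. If $k>t\ge\sqrt N$, then (7) also gives $d(W)=O(N/t)$, and so $k\le t+O(N/t)$. This is the upper bound in Theorem 2(b).

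With no pure cells, (7) yields $k\le\sqrt N+O(1)$. To reach the correct constant, $W$ must be compared with a subset of intermediate size. The next lemma allows many variables to be dropped while controlling which cells merge. A set of variables *separates* two cells if they differ on it, and *isolates* a cell if it separates that cell from all the others.

**Lemma 3** *The set $W$ can be partitioned into a set $W_0$ of size at most $Q-k+O(k^{2/3})$ and blocks of size $O(k^{2/3})$, and some cells can be designated hubs, so that*

*(i) $W_0$ separates any two hubs;*

*(ii) every other cell is isolated by $W_0$ together with at most one block.*

*Proof.* We use the following standard fact twice. In a forest with non-negative vertex weights of total $w$, one can delete at most $w/y$ vertices so that every remaining component has weight at most $y$. (Root each tree, and repeatedly delete a lowest vertex whose subtree weighs more than $y$, setting that subtree aside.) Let $\tau=\lceil k^{1/3}\rceil$.

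*Step 1: simplifying the classes.* For $S\subseteq W$, a *class* is a maximal set of cells which agree on $S$. A *piece* is a component of the forest after the edges labelled by $S$ are deleted. A piece *owns* the labels of its edges. All other variables are constant on it, so it lies inside one class. Let $\Psi(S)$ be the sum over classes of $\max\{p-2,0\}$, where $p$ is the number of pieces in the class. The forest has $Q-k$ components, so $\Psi(\emptyset)\le Q-k$.

Consider the effect on a class with $p$ pieces of adding a variable $v$ to $S$.

- If none of its pieces owns $v$, they are distributed among new classes. The contribution to $\Psi$ does not rise. It falls if $p\ge3$ and $v$ is not constant on the class.
- If a piece owns $v$, that piece splits into two parts which go to different classes. So $p+1$ pieces are distributed among classes of at most $p$ pieces each, and again the contribution does not rise. If $p\ge3$ it falls unless one new class has $p$ pieces, which requires $v$ to be constant on the union of the other $p-1$ pieces.

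Starting from $S=\emptyset$, add variables for as long as some addition lowers $\Psi$. At the end $|S|\le Q-k$, and each class with at least three pieces has this property:

(∗) every variable is constant on the union of those pieces of the class which do not own it.

If a class with at least two pieces satisfies (∗), these constant values form a vector, its *centre*, which need not be a cell. For a class with one piece, choose any of its cells as centre. In both cases each piece agrees with the centre on all variables that it does not own.

Any remaining class has exactly two pieces, and they are separated by a variable which neither owns. Choose such a variable and call it the *link* of the class.

*Step 2: isolating cells with small groups.* Start with $W_0=S$, which separates different classes, and declare every centre which is a cell to be a hub. We form disjoint *groups* of at most $2\tau$ variables, each with at most one link attached. Every non-hub cell will be isolated by $W_0$, one group and that group's link.

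Call a piece *small* if it owns at most $\tau$ variables and *large* otherwise. There are at most $k/\tau$ large pieces.

If a class has a link and both its pieces are small, the variables they own form one group (possibly empty), with that link attached. The link of any other class is added to $W_0$.

For each remaining small piece $T$, the variables it owns form a group. They separate the cells of $T$ from one another. If the class has a centre, every $x\in T$ other than the centre differs from the centre on one of these variables. That variable separates $x$ from all other pieces of the class.

Now let $T$ be large, and root it. By the fact above, $O(|T|/\tau)$ of its vertices can be removed so as to leave components with at most $\tau$ vertices. Declare the removed vertices to be hubs, and add the labels of their edges towards the root to $W_0$. For each remaining component, the labels of its vertices' edges towards the root form a group. If $x$ lies in that component, all labels of edges at $x$ belong to this group or to $W_0$. These labels separate $x$ from every other cell of $T$, since the first label on the path to that cell changes only once along the path.

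The non-hub cells of this large piece must also be separated from the other pieces of its class.

- If the class has a link, it is already in $W_0$.
- If the centre lies in $T$, a label which separates $x$ from the centre also separates $x$ from the other pieces.
- If the centre does not lie in $T$, consider for each variable owned by $T$ the cells of $T$ which agree with the centre on it. Each of these sets is empty or a subtree, and no cell lies in all of them. Pairwise intersecting subtrees of a tree have a common vertex, so some one or two of the sets already have empty intersection. Add the corresponding variables to $W_0$. They separate all of $T$ from the other pieces.

Finally, while two hubs agree on $W_0$, add a variable which separates them. Centres are already separated, so the number of additions is at most the number of other hubs. Altogether Step 2 adds $O(k/\tau)$ variables to $W_0$. Every variable now lies in $W_0$ or in a group.

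*Step 3: forming blocks.* Draw an arc from each group to the group containing its link, if there is one, and weight each group by its size. Out-degrees are at most one, so each component has at most one cycle. In each component of weight greater than $\tau^2$, delete a group on the cycle if there is a cycle, and then apply the fact above with $y=\tau^2$. At most $2k/\tau^2$ groups are deleted in all. Add their variables and links, $O(k/\tau)$ in total, to $W_0$.

For each remaining component, the variables of its groups which are outside $W_0$ form a block, of size at most $\tau^2$. Any group and its link now lie within $W_0$ and at most one block. □

Some properties of the constant (5) are also needed.

**Lemma 4** *The maximum in (5) is attained at some $\theta\in(\epsilon,\frac12)$. For this $\theta$ put $g=D(\epsilon\|\theta)$, $h=D(1-\epsilon\|\theta)$ and $\sigma=g/h$, so that $\nu_\epsilon=(2-\sigma)/h$. Then*

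$$\theta-\epsilon=2(1-\sigma)(1-\epsilon-\theta), \tag{8}$$

$$\tfrac35<\sigma<1,\qquad \nu_\epsilon D(\epsilon\|\tfrac12)\le\tfrac98. \tag{9}$$

*Proof.* Regard $g,h,\sigma$ as functions of $\theta$. The derivative of the function in (5) is $-[g'+2(1-\sigma)h']/h^2$, which has the sign of $2(1-\sigma)(1-\epsilon-\theta)-(\theta-\epsilon)$. At $\theta=\frac12$ we have $\sigma=1$ and the sign is negative. As $\theta\downarrow\epsilon$ we have $\sigma\to0$ and the sign is positive. So the maximum is interior and (8) holds. Since $\theta<\frac12$, we have $\sigma<1$.

By Taylor's formula,

$$D(\pi\|\theta)=(\pi-\theta)^2\log e\int_0^1\frac{(1-s)\,ds}{y_s(1-y_s)},\qquad y_s=(1-s)\theta+s\pi.$$

The point $y_s$ is at least as far from $\frac12$ when $\pi=\epsilon$ as when $\pi=1-\epsilon$. Hence

$$\sigma\ge\Big(\frac{\theta-\epsilon}{1-\epsilon-\theta}\Big)^2=4(1-\sigma)^2,$$

which forces $\sigma>\frac35$.

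Lastly, $g+h$ is least at $\theta=\frac12$, so $(1+\sigma)h\ge2D(\epsilon\|\frac12)$. Therefore $\nu_\epsilon D(\epsilon\|\frac12)\le(2-\sigma)(1+\sigma)/2\le\frac98$. □

The next lemma gives the upper bounds in Theorem 1 (take $t=0$) and Theorem 2(a) (take $\epsilon=0$). Its hypotheses on the counts concern only the table of $W$ itself.

**Lemma 5** *Suppose that $W$ has at most $t$ pure cells, and that the frequency $\pi_x$ of $Y=1$ lies in $[\epsilon,1-\epsilon]$ for every cell $x$ of $W$. Then $k\le\sqrt{N/\nu_\epsilon}+O(t+N^{1/3})$.*

*Proof.* We may assume that $k$ is large, that $k\ge2t$ and that $k\ge\sqrt{N/\nu_\epsilon}$. Then $\log N=O(\log k)$, and it suffices to show

$$N\ge\nu_\epsilon k^2-O(kt+k^{5/3}). \tag{10}$$

Let $V\subseteq W$, and choose any number $\theta_\Gamma$ for each cell $\Gamma$ of $V$. Since the pooled frequency maximises the likelihood,

$$H(V)-H(W)\le\sum_\Gamma\sum_{x\in\Gamma}n_xD(\pi_x\|\theta_\Gamma), \tag{11}$$

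where $x$ ranges over the cells of $W$ merged into $\Gamma$. Write $Q=(1+\mu)k$.

First suppose $\mu\ge\frac18$. Take $V=\emptyset$ and $\theta_\Gamma=\frac12$. From $C(W)\le C(\emptyset)$, (4) and (11),

$$ND(\epsilon\|\tfrac12)\ge Q\,(k-O(\log k))-tk\ge\tfrac98k^2-O(kt+k\log k).$$

By (9) this implies (10).

Now suppose $\mu<\frac18$. Apply Lemma 3, enlarging $W_0$ if necessary so that $|W_0|=\mu k+O(k^{2/3})$. Drop each block independently with probability $\sigma$. Let $R$ be the set of dropped variables and let $V=W\setminus R$. With $\xi=\sigma(1-\mu)>\frac{21}{40}$ we have

$$\mathbb E|R|=\xi k+O(k^{2/3})\ge t,\qquad \operatorname{Var}|R|=O(k^{5/3}).$$

To bound the rise in $H$, choose the numbers $\theta_\Gamma$ as follows. If $\Gamma$ consists of one cell of $W$, use that cell's frequency, so that it contributes nothing to (11). Otherwise $\Gamma$ contains at most one hub. Use the point of $[\theta,1-\theta]$ nearest to the hub's frequency, or $\frac12$ if there is no hub.

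A hub $x$ then contributes at most $n_xg$. Any other cell $x$ contributes at most $n_xh$, and contributes nothing unless its block is dropped. As $\sigma h=g$,

$$\mathbb E[H(V)-H(W)]\le gN. \tag{12}$$

To bound the fall in the penalty, put $\ell=\log q(W)\ge k$. We have $\log q(V)\le\ell-|R|$, so (6) gives

$$\begin{aligned}d(W)\log q(W)-d(V)\log q(V)&\ge(Q-t)\ell-(Q-|R|)(\ell-|R|)\\&=\ell(|R|-t)+|R|(Q-|R|).\end{aligned}$$

The expectation of the last expression is at least $\xi(2+\mu-\xi)k^2-O(kt+k^{5/3})$. Moreover

$$\xi(2+\mu-\xi)-\sigma(2-\sigma)=\sigma\mu\,[(1-\mu)(1+\sigma)-(2-\sigma)]\ge0,$$

because $\mu<\frac18$ and $\sigma>\frac35$. Since $C(V)\ge C(W)$ for every outcome, (4) and (12) give

$$gN\ge\sigma(2-\sigma)k^2-O(kt+k^{5/3}).$$

Dividing by $g=\sigma h$ gives (10). □

## 4 Are the limits attained?

Two families of datasets are given, both on binary variables $X_1,\ldots,X_k,Y$. In each, $W=\{X_1,\ldots,X_k\}$ is the unique best parent set for $Y$.

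The first is a *star*. Its cells are the zero vector, called the hub, and the $k$ unit vectors, called leaves. With the notation of Lemma 4, put

$$\lambda_0=\sigma/h,\qquad\lambda_1=2(1-\sigma)/h,\qquad\eta=k^{-1/3},$$

so that $\lambda_0+\lambda_1=\nu_\epsilon$. Give the hub $(1+\eta)\lambda_0k^2$ datapoints, a fraction $\epsilon$ of them with $Y=1$. Give each leaf $(1+\eta)\lambda_1k$ datapoints, a fraction $1-\epsilon$ of them with $Y=1$. In each cell round the larger count down, and replace the smaller by the least integer exceeding it. For large $k$ the data are $\epsilon$-noisy, and there are $\nu_\epsilon k^2+O(k^{5/3})$ datapoints.

Dropping $j\ge1$ variables merges $j$ leaves into the hub. Before rounding, this raises $H$ by $(1+\eta)k^2I(j/k)$, where

$$I(x)=\min_{\vartheta}\,[\lambda_0D(\epsilon\|\vartheta)+x\lambda_1D(1-\epsilon\|\vartheta)].$$

We claim that

$$I(x)\ge2x-x^2\qquad(0\le x\le1). \tag{13}$$

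The minimising $\vartheta$ is the pooled frequency. At $x=\sigma$ it equals $\theta$, by (8) and $\sigma\lambda_1/\lambda_0=2(1-\sigma)$. Hence

$$I(\sigma)=\lambda_0g+\sigma\lambda_1h=2\sigma-\sigma^2,\qquad I'(\sigma)=\lambda_1h=2-2\sigma.$$

So $\phi(x)=I(x)-2x+x^2$ satisfies $\phi(0)=\phi(\sigma)=\phi'(\sigma)=0$.

Up to an affine function of $x$, $I(x)$ equals $F(u,w)$ with $u=\lambda_0\epsilon+x\lambda_1(1-\epsilon)$ and $w=\lambda_0(1-\epsilon)+x\lambda_1\epsilon$. For any positive affine functions $u,w$,

$$\frac{d^2}{dx^2}F(u,w)=-\frac{(u'w-w'u)^2\log e}{uw(u+w)}, \tag{14}$$

and the numerator is constant. Here it is non-zero and the denominator is strictly increasing, so $\phi'$ is strictly convex on $(0,1]$. By Rolle's theorem $\phi'$ has a zero $x_0\in(0,\sigma)$. It is therefore positive before $x_0$, negative between $x_0$ and $\sigma$, and positive after $\sigma$. This proves (13).

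Let $V$ omit $j\ge1$ variables. In $C_0(V)-C_0(W)$ the $\beta$ terms of the unmerged leaves cancel. For the other cells, rounding and (2) together cause an error of $O(j\log k)$. Also $C(W)=C_0(W)+o(1)$ by Lemma 1. Thus

$$\begin{aligned}C(V)-C(W)&\ge(1+\eta)k^2I(j/k)-(2kj-j^2)-O(j\log k)\\&\ge\eta kj-O(j\log k),\end{aligned}$$

which is positive for large $k$. This completes the proof of Theorem 1. Since $K(N,t)\ge K_0(N)$, Theorem 2(a) follows too.

The second family is a *staircase*, adapted from Bouckaert's dataset [2]. One mixed cell is added, and the multiplicities are adjusted to capture the logarithmic term.

Let $M$ be a large integer, to be fixed in terms of $\alpha$, and let $k>2M$ be even. Until $M$ is fixed, implied constants do not depend on it. For $0\le j\le k$, cell $x_j$ has $X_1=\cdots=X_j=1$ and all other parents zero. Cell $x_0$ has counts $(1,1)$. For $j\ge1$, cell $x_j$ is pure with $Y=j\bmod2$. Cells $x_{2i-1}$ and $x_{2i}$ each hold

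- 4 datapoints if $i\le M$;
- 1 datapoint if $i>M$ and $i$ is a power of 16;
- 2 datapoints otherwise.

Let $N_j$ be the number of datapoints in $x_0,\ldots,x_j$. For $j\ge2M$ we have $N_j=2j+4M-\frac12\log(j/M)+O(1)$. As $N_j\ge j$,

$$N_j+\tfrac12\log N_j\ge2j+4M-O(1). \tag{15}$$

By Lemma 1, $C(W)=C_0(W)+o(1)$ as $k\to\infty$, and $C_0(W)=2k+2-\log\alpha$.

Let $V\subset W$ have $v<k$ members. Its cells are $v+1$ intervals of the sequence $x_0,\ldots,x_k$. An interval is pure exactly when it is a single $x_j$ with $j\ge1$. The two counts of an interval differ by at most 4, so by (2) a mixed interval with $n$ datapoints has

$$\beta\ge n+\tfrac12\log n-O(1). \tag{16}$$

Suppose first that $d(V)=1$. The mixed interval is then $x_0,\ldots,x_j$ with $j=k-v$, and $C_0(V)-C_0(W)=\beta-2j$, where $\beta$ refers to this interval.

- If $j=1$, then $\beta=\log5>2$.
- If $2\le j\le2M$, both counts are at least $1+4\lfloor j/2\rfloor$. The beta integral gives $B(a,b)\le4^{1-\min(a,b)}$, so $\beta\ge8\lfloor j/2\rfloor\ge2j+2$.
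- If $j>2M$, then (15) and (16) give $\beta\ge2j+4M-O(1)$.

Now suppose that $d(V)\ge2$. Since $d(V)\le v+1$, we have $d(V)(v-O(1))\ge2v-O(1)$. There are $t(V)\le v$ pure intervals, holding at most $2t(V)+2\min(v,2M)$ datapoints. The largest mixed interval holds at least $N_k/(2v+2)$ datapoints, because no pure interval is more than twice as large. Summing (16) over the mixed intervals,

$$\begin{aligned}C_0(V)&\ge N_k+\tfrac12\log N_k+v-2\min(v,2M)-\tfrac12\log(v+1)-O(1)\\&\ge N_k+\tfrac12\log N_k-3M-O(1)\\&\ge2k+M-O(1).\end{aligned}$$

The second line uses $2\min(v,2M)\le v/2+3M$ and $\log(v+1)\le v$. The third uses (15).

Fix $M$ sufficiently large. In every case $C_0(V)-C_0(W)\ge\log(5/4)$, so $W$ is the unique best parent set for all large even $k$. It has $k$ pure cells and one mixed cell, and there are $N_k=2k-\frac12\log k+O(1)$ datapoints. The largest even $k\le t$ with $N_k\le N$ is at least $\min\{t,N/2+\frac14\log N\}-O(1)$. This completes the proof of Theorem 2.

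## 5 Implications for optimal networks and for pruning

*Proof of Theorem 3.* Both datasets are stars with identical leaves. So the cost of a parent set for $Y$ depends only on its size $s$. Call this cost $f(s)$, and put $\delta(s)=f(s)-f(s+1)$.

By likelihood equivalence of BDeu [7], adding $Y$ to a parent set $S$ of $X_i$ changes the score by the same amount as adding $X_i$ to the parent set $S$ of $Y$. Take an optimal network in which $Y$ has $r$ parents and $j\le k-r$ children, and let these children have $s_1,\ldots,s_j$ parents besides $Y$. Delete all arcs out of $Y$, and make every $X_i$ a parent of $Y$. The result is acyclic, and the score rises by

$$f(r)-f(k)-\sum_{i=1}^j\delta(s_i). \tag{17}$$

(a) Fix integers $a>b\ge1$ with $b/(a+b)>\epsilon$, and let $m=\Lambda k$ for an integer $\Lambda$. Give each leaf counts $(bm,am)$ and the hub counts $(akm,bkm)$. Put $\Phi(x)=F(a+bx,b+ax)$. In every cell of every parent set the two counts have bounded ratio, so the error in Lemma 1 is $O(1)$. Hence, uniformly in $\Lambda$, $k$ and $s$,

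$$f(s)=(s+1)(s+2-\log\alpha)+s\beta(bm,am)+km\,\Phi(1-s/k)+\tfrac12\log(km)+O(1).$$

By (14), $\Phi''\le-\gamma$ on $[0,1]$ for some constant $\gamma>0$. The second differences of $f$ are thus at most $O(1)-\Lambda\gamma$. Fix $\Lambda$ so that this is negative, making $\delta$ strictly increasing. Since $\Phi'(1)=a+b>F(a,b)$, we also have

$$\delta(0)\ge m\,(a+b-F(a,b))-O(\log m)>0$$

for large $k$.

List the children of $Y$ in reverse topological order. Then $s_i\le k-i$, so

$$\sum_i\delta(s_i)\le f(k-j)-f(k)\le f(r)-f(k).$$

Thus (17) is non-negative, and the new network is also optimal. Optimality of the original network forces equality. So either $r=k$, or $j\ge1$ and $s_1=k-1$. In both cases the original network has a variable with $k$ parents.

(b) Give each leaf counts $(0,m)$ and the hub counts $(km,km)$, where $m$ is a large constant. For each variable there are two datapoints which differ only in that variable, so none is determined by the others. With $\Phi(x)=F(1,1+x)$, Lemma 1 and (2) give

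$$f(s)=2s+km\,\Phi(1-s/k)+\tfrac12\log(km)+O(\log m).$$

For fixed $m$, the empty parent set costs $X_i$ only $O(\log k)$ bits, by (4). Any cell costs at least one bit, and a parent set containing $s$ of the other $X$ variables has more than $s$ cells. Hence $s_i=O(\log k)$ in an optimal network. For large $k$ it follows that

$$\delta(s_i)\le m\Phi'(1)+O(\log m)=m\log\tfrac32+O(\log m).$$

If $r<k$, concavity of $\Phi$ gives

$$\frac{f(r)-f(k)}{k-r}\ge m(\Phi(1)-\Phi(0))-O(\log m)=m\log\tfrac{27}{16}-O(\log m).$$

For sufficiently large $m$, (17) is then positive, contradicting optimality. So $r=k$ in every optimal network. □

These results provide a usable limit on the depth of the search for parent sets. Suppose that $d(U)\ge1$. By Lemma 2 and (7), a candidate of size $k$ satisfies either $k<\log(\alpha N)+2$ or

$$k+1+\max\{1,\,k+1-t(U)\}\,(k+1-\log\alpha)\le C(\emptyset).$$

This test needs only the tables for $\emptyset$ and $U$. On 0-noisy data it stops the search by depth $\sqrt N+O(1)$. By Theorem 1, no bound on local scores can lower that worst-case depth by as much as five per cent asymptotically.

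The number of candidates can also be as large as this depth suggests. With $p$ potential parents, repeat each column of the star in Section 4 at least $\lfloor p/k\rfloor$ times. Every choice of one copy per column is a candidate. So if $N\to\infty$ and $\log p/\log N\to\infty$, the largest possible number of candidates on $\epsilon$-noisy data is $p^{(1+o(1))\sqrt{N/\nu_\epsilon}}$.

The sharp constants have not been determined for $t$ of order $\sqrt N$, for globally optimal networks, or for a child with more than two values.
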